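\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\wh}{\widehat}
\newcommand{\ETL}{\|E_{\rm TL}\|_{A}}
\numberwithin{equation}{section}

\begin{document}

\title[A limit on local prolongation]{A sharp worst-case limit on local prolongation in two-level methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-level theory identifies ideal and optimal prolongation matrices. Both are dense in general, and algebraic multigrid relies on replacing them by local ones. We prove that, for general sparse symmetric positive definite matrices, this cannot be done uniformly in the condition number $\kappa$. For each $\delta\in(0,\frac12]$ we construct, on expander graphs, $n\times n$ matrices with a bounded number of nonzeros per row for which ideal prolongation from at most $\delta n$ coarse points has convergence factor at most $\delta^{2}$. Yet every prolongation with at most $(1-\delta)n$ columns, each supported within graph radius $\rho$, has convergence factor at least $1-e^{C(\rho+1)}/\min\{\kappa,\log n\}$ when used with Jacobi, Gauss--Seidel, or any smoother of radius $\rho$. Here $C$ depends only on $\delta$, and the entries of the prolongation are unrestricted. A radius of order $\log\kappa$ is therefore necessary when $n\geq e^{\kappa}$, and we show that it is sufficient. For prolongations of classical form with bounded norm and arbitrary sparsity pattern, used with Jacobi or Gauss--Seidel, the number of nonzeros per row must grow like a power of $\min\{\kappa,n\}$. We apply these bounds to reduction-based methods and to two-level Schwarz preconditioners.
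\end{abstract}

\maketitle

\section{Introduction}

Algebraic multigrid aims to solve a large sparse linear system at a cost proportional to its size, using little information besides the matrix; see, e.g.,~\cite{XZ2017}. Its building block is a two-level scheme, in which a cheap \textit{smoother} removes part of the error and a \textit{coarse-level correction} removes the rest. The coarse space must meet two demands. It has to capture the error that the smoother leaves behind, and it has to possess a sparse basis. This paper asks whether the two demands are compatible.

Let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite (SPD). Let $S\in\mathbb{R}^{n\times n_{\rm s}}$ and the prolongation matrix $P\in\mathbb{R}^{n\times n_{\rm c}}$ $(n_{\rm c}<n)$ have full column rank, and let $M_{\rm s}+M_{\rm s}^{T}-S^{T}AS$ be positive definite. Put
\begin{displaymath}
B:=SM_{\rm s}^{-1}S^{T},\qquad A_{\rm c}:=P^{T}AP,\qquad \Pi_{A}:=PA_{\rm c}^{-1}P^{T}A.
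\end{displaymath}
One step of the symmetric two-level method for $A\mathbf{u}=\mathbf{f}$ performs the update $\mathbf{u}\gets\mathbf{u}+X(\mathbf{f}-A\mathbf{u})$ with $X=B$, $X=PA_{\rm c}^{-1}P^{T}$, and $X=B^{T}$ in turn. Its error propagation matrix is
\begin{equation}\label{ETL}
E_{\rm TL}=(I-B^{T}A)(I-\Pi_{A})(I-BA),
\end{equation}
and $\ETL$ is its \textit{convergence factor}.

If sparsity is ignored, the choice of $P$ is well understood. An identity for $\ETL$ was given in~\cite{FVZ2005}. X.~Xu~\cite{Xu2021} found a more explicit one and used it to determine an \textit{optimal} prolongation for any $S$ and $M_{\rm s}$, extending the two-grid results of~\cite{XZ2017,Brannick2018}. The theory of \textit{compatible relaxation}~\cite{Brandt2000,FV2004} shows that the \textit{ideal} prolongation performs well whenever relaxation on the fine points alone converges quickly. Both prolongations are dense in general.

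Less is known about their sparse substitutes. Under fast compatible relaxation the ideal weights decay exponentially~\cite{Demko1984,BZ2007}, so they can be truncated at a radius of order $\log\kappa(A)$, where $\kappa(A)$ is the condition number. Practical methods use a fixed radius instead. For reduction-based methods this is justified when $A$ is diagonally dominant~\cite{MMM2006,MS2007}, and sparse approximate inverses have been proposed beyond that class~\cite{Zaman2022}. Local spectral coarse spaces~\cite{Spillane2014,Krzysik2026} attain a prescribed convergence bound, but their dimension is whatever the local eigenproblems return. In the negative direction, Ye~\cite{Ye2026} proved a lower bound for multiscale finite element constructions that may inspect the coefficient only locally. That argument does not apply when only the supports are restricted.

We show that the logarithmic radius cannot be avoided in general, even if $P$ is designed with full knowledge of $A$ and almost no coarsening is required. To our knowledge, no such lower bound was known. Fix $\delta\in(0,\frac12]$; the constants $C$ below depend only on $\delta$. For infinitely many $n$ and every prescribed $\kappa(A)\geq4/\delta$, we construct a matrix $A$ with at most $C$ nonzeros per row and a set of at most $\delta n$ coarse points. For this set, compatible relaxation has convergence factor at most $\delta$, and ideal prolongation gives $\ETL\leq\delta^{2}$. For these matrices and any $P$ with $n_{\rm c}\leq(1-\delta)n$, our results are as follows.

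\begin{itemize}

\item Suppose that each column of $P$ is supported in a ball of radius $\rho$ in the graph of $A$. For Jacobi, Gauss--Seidel, or any smoother of radius $\rho$,
\begin{displaymath}
\ETL\geq1-\frac{e^{C(\rho+1)}}{\min\{\kappa(A),\log n\}}
\end{displaymath}
(Theorem~\ref{thm:local}). No structure or conditioning of $P$ is assumed. Thus uniform convergence requires a radius of order $\log\kappa(A)$ when $n\geq e^{\kappa(A)}$.

\item Suppose that $P$ has the classical form $\binom{W}{I}$, for any coarse points and any pattern with at most $sn$ nonzeros, $s\geq1$. For Jacobi or Gauss--Seidel,
\begin{displaymath}
\ETL\geq1-\frac{(2s\|P\|_{2})^{C}}{\min\{\kappa(A),n\}}
\end{displaymath}
(Theorem~\ref{thm:sparse}).

\item The dependence on $\kappa(A)$ is sharp up to the value of $C$. A radius $O(\log\kappa(A))$, or $\kappa(A)^{O(1)}$ nonzeros per row, suffices for uniform convergence (Subsection~\ref{subsec:further}).

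\end{itemize}
The matrices are built on expander graphs and do not come from meshes. On graphs with small separators this obstruction is absent (Remark~\ref{rmk:mesh}).

Section~\ref{sec:pre} recalls the two-level theory that we need. Section~\ref{sec:main} contains the construction, the lower bounds, two applications, and the matching upper bounds. Section~\ref{sec:con} concludes the paper.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.

\begin{itemize}

\item[--] $X\succeq Y$ means that $X-Y$ is symmetric positive semidefinite.

\item[--] $\mathcal{R}(\cdot)$ and $\mathcal{N}(\cdot)$ are the range and the null space, $\lambda_{i}(\cdot)$ is the $i$th smallest eigenvalue, and $\mathbf{e}_{i}$ is the $i$th coordinate vector.

\item[--] $\|\cdot\|_{2}$ is the Euclidean or operator norm, $\|\cdot\|_{F}$ is the Frobenius norm, and $\|\cdot\|_{A}$ is the energy norm.

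\item[--] The \textit{graph of $A$} joins $i\neq j$ when $a_{ij}\neq0$. For an integer $\rho\geq0$, a prolongation is \textit{$\rho$-local} if each of its columns is supported in a ball of radius $\rho$ in this graph. An $n\times n$ matrix is \textit{$\rho$-local} if its $(i,j)$ entry vanishes whenever $i$ and $j$ are at distance greater than $\rho$.

\end{itemize}

\subsection{The existing convergence theory}

Define
\begin{displaymath}
\widetilde{M}_{\rm s}:=M_{\rm s}^{T}\big(M_{\rm s}+M_{\rm s}^{T}-S^{T}AS\big)^{-1}M_{\rm s},\qquad
\widetilde{B}:=S\widetilde{M}_{\rm s}^{-1}S^{T}=B+B^{T}-BAB^{T}.
\end{displaymath}
The next result is~\cite[Theorems~3.1 and~3.8]{Xu2021}.

\begin{theorem}\label{thm:Xu}
Let $\mu_{1}\leq\cdots\leq\mu_{n}$ be the eigenvalues of $\widetilde{B}A$. If $\rank(S\ P)=n$, then
\begin{equation}\label{Xu-id}
\ETL=1-\lambda_{n_{\rm s}+n_{\rm c}-n+1}\big(\widetilde{M}_{\rm s}^{-1}S^{T}A(I-\Pi_{A})S\big)\geq1-\mu_{n_{\rm c}+1}.
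\end{equation}
Equality holds if $\mathcal{R}(P)$ is spanned by eigenvectors for $\mu_{1},\ldots,\mu_{n_{\rm c}}$.
\end{theorem}

We will use the identity in the following dual form.

\begin{lemma}\label{lem:dual}
It holds that
\begin{equation}\label{dual}
1-\ETL=\min_{\mathbf{y}\in\mathcal{N}(P^{T})\setminus\{0\}}\frac{\mathbf{y}^{T}\widetilde{B}\mathbf{y}}{\mathbf{y}^{T}A^{-1}\mathbf{y}}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q=I-A^{1/2}\Pi_{A}A^{-1/2}$ is the orthogonal projector onto $A^{-1/2}\mathcal{N}(P^{T})$. With $X=I-A^{1/2}BA^{1/2}$, formula~\eqref{ETL} gives
\begin{displaymath}
\ETL=\|X^{T}QX\|_{2}=\|QXX^{T}Q\|_{2}.
\end{displaymath}
Since $XX^{T}=I-A^{1/2}\widetilde{B}A^{1/2}$, this is~\eqref{dual}.
\end{proof}

The smoother enters our lower bounds only through the number
\begin{equation}\label{beta}
\beta:=\max\{1,\tr(B)/n\}.
\end{equation}
Note that $\widetilde{B}\succeq0$ and $\tr\widetilde{B}\leq2\beta n$.

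\subsection{Reduction-based two-level methods}

A splitting of the indices into fine points $\mathcal{F}$ and coarse points $\mathcal{C}$ gives, after reordering,
\begin{equation}\label{block}
A=\begin{pmatrix}A_{\rm ff}&A_{\rm fc}\\A_{\rm cf}&A_{\rm cc}\end{pmatrix}.
\end{equation}
A prolongation is of \textit{classical form} if $P=\binom{W}{I}$ for some splitting. The ideal prolongation $P_{\star}$ has $W=W_{\star}:=-A_{\rm ff}^{-1}A_{\rm fc}$. The reduction-based method of~\cite{MMM2006} replaces $A_{\rm ff}$ in this formula by an SPD matrix $D_{\rm ff}$ such that, for some $\varepsilon>0$,
\begin{equation}\label{AMGr}
A_{\rm ff}\succeq D_{\rm ff}\succeq\frac{1}{1+\varepsilon}A_{\rm ff}
\quad\text{and}\quad
\begin{pmatrix}D_{\rm ff}&A_{\rm fc}\\A_{\rm cf}&A_{\rm cc}\end{pmatrix}\succeq0.
\end{equation}
The following estimate is part of~\cite[Theorem~3.10]{Xu2021}.

\begin{theorem}\label{thm:AMGr}
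Assume~\eqref{AMGr}, and take $S=\binom{I}{0}$, $M_{\rm s}=(1+\varepsilon)D_{\rm ff}$, and $W=-D_{\rm ff}^{-1}A_{\rm fc}$. Then $\ETL\leq\varepsilon/(1+\varepsilon)$.
\end{theorem}

The design of an easily inverted $D_{\rm ff}$ satisfying~\eqref{AMGr} is singled out in~\cite{Xu2021} as a question of interest. We return to it in Subsection~\ref{subsec:app1}.

\section{Lower bounds for $\ETL$ and their applications}\label{sec:main}

Fix $\delta\in(0,\frac12]$. The constants $C,C_{1},C_{2},\ldots$ depend only on $\delta$, and $n$ is assumed to be large in terms of $\delta$. Every statement remains true when $C$ is increased.

\subsection{A class of sparse matrices}

We begin with the underlying graph.

\begin{lemma}\label{lem:graph}
There is an integer $d$, depending only on $\delta$, such that for infinitely many $n$ the following exist: a connected $d$-regular bipartite graph $G$, with \emph{variable vertices} $1,\ldots,n$ and \emph{equation vertices} $1',\ldots,n'$, and a set $\mathcal{C}_{0}$ of variable vertices, with these properties.
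\begin{itemize}
\item[(G1)] The girth of $G$ is at least $\log_{d}n$, and $i$ is adjacent to $i'$ for every $i$.
\item[(G2)] With $\xi=\delta^{2}/300$, any set of at least $\xi n$ variable vertices is joined by an edge to any set of at least $\xi n$ equation vertices.
\item[(G3)] We have $\delta n/16\leq|\mathcal{C}_{0}|\leq\delta n/4$. Each equation vertex has at least two neighbors in $\mathcal{C}_{0}$. Each variable vertex has at least two neighbors $i'$ with $i\notin\mathcal{C}_{0}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $d-1$ be a large prime congruent to $1$ modulo $4$. For infinitely many $n$, the construction of~\cite{LPS1988} gives a connected $d$-regular bipartite graph with $n$ vertices on each side, girth at least $\log_{d}n$, and all eigenvalues other than $\pm d$ bounded by $2\sqrt{d}$ in modulus. The expander mixing lemma gives (G2) once $d\xi>2\sqrt{d}$. A regular bipartite graph has a perfect matching, and labeling the vertices along one gives (G1).

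Put each index in $\mathcal{C}_{0}$ independently with probability $\delta/8$. The neighbors of any vertex carry $d$ distinct indices. By Chernoff's bound, the number of these in $\mathcal{C}_{0}$ lies outside $[\delta d/16,\delta d/4]$ with probability at most $2e^{-\delta d/64}$. Each such event shares indices with at most $2d^{2}$ others. For large $d$, the Lov\'asz local lemma~\cite{AS2016} gives a choice for which none of the events occurs. Counting the edges incident to $\mathcal{C}_{0}$ then bounds $|\mathcal{C}_{0}|$, and (G3) follows.
\end{proof}

Let $\mathcal{F}_{0}$ be the complement of $\mathcal{C}_{0}$, and put $k=|\mathcal{C}_{0}|$, $m=n-k$, and $\alpha=\delta/(8d)$. Call $i'$ \textit{active} if $i\in\mathcal{F}_{0}$. Define $H\in\mathbb{R}^{m\times n}$, with rows indexed by the active vertices, by
\begin{displaymath}
H_{i'j}=\begin{cases}1&\text{if $j=i$},\\ \alpha&\text{if $j\neq i$ and $j$ is adjacent to $i'$},\\ 0&\text{otherwise}.\end{cases}
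\end{displaymath}
Our matrices are
\begin{equation}\label{A}
A=H^{T}H+\sigma I,\qquad 0<\sigma\leq\delta/2.
\end{equation}
By the usual two-level criteria, they are very easy to coarsen.

\begin{theorem}\label{thm:good}
The matrix~\eqref{A} has at most $d^{2}$ nonzeros per row, its diagonal entries lie in $[2\alpha^{2},2]$, and $\sigma^{-1}\leq\kappa(A)\leq2\sigma^{-1}$. It has the eigenvalue $\sigma$ with multiplicity $k$, and its other eigenvalues lie in $[1-\delta,1+\delta]$. For the splitting $(\mathcal{F}_{0},\mathcal{C}_{0})$ we have $\|I-A_{\rm ff}\|_{2}\leq\delta$, and the choice $S=\binom{I}{0}$, $M_{\rm s}=I$, $P=P_{\star}$ gives $\ETL\leq\delta^{2}$.
\end{theorem}

\begin{proof}
The entries $1$ of $H$ form a matrix with orthonormal rows, and the entries $\alpha$ form a matrix of norm at most $\alpha d=\delta/8$. Hence the squared singular values of $H$ lie in $[1-\frac{\delta}{2},1+\frac{\delta}{2}]$. The same holds for the square block of $H$ with columns in $\mathcal{F}_{0}$. Together with (G3) and $a_{ii}\geq1$ for $i\in\mathcal{F}_{0}$, this gives all claims but the last. Since $S^{T}AP_{\star}=0$, identity~\eqref{Xu-id} yields
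\begin{displaymath}
\ETL=1-\lambda_{1}\big((2I-A_{\rm ff})A_{\rm ff}\big)=\|I-A_{\rm ff}\|_{2}^{2}\leq\delta^{2}.\qedhere
\end{displaymath}
\end{proof}

By continuity, $\kappa(A)$ takes every value in $[4/\delta,\infty)$ as $\sigma$ varies. Let $\Psi$ be the orthogonal projector onto $\mathcal{N}(H)$. Then
\begin{equation}\label{Psi}
\tr\Psi=k\quad\text{and}\quad A^{-1}\succeq\sigma^{-1}\Psi.
\end{equation}
Indices at distance $\rho$ in the graph of $A$ are at distance at most $2\rho$ in $G$.

The next lemma bounds $\beta$ for standard smoothers. Part (i) covers weighted Jacobi and Gauss--Seidel, applied to all unknowns or to a subset.

\begin{lemma}\label{lem:smoother}
Let $A$ be given by~\eqref{A}.
\begin{itemize}
\item[(i)] If $S$ consists of columns of $I$ and $M_{\rm s}$ is triangular, then $\beta\leq\alpha^{-2}$.
\item[(ii)] Let $B$ be any $\rho$-local matrix with $B+B^{T}\succeq BAB^{T}$. If $e^{C(\rho+1)}\leq\log n$, then $\tr B\leq e^{C(\rho+1)}n$.
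\end{itemize}
\end{lemma}

\begin{proof}
(i) Each diagonal entry of $M_{\rm s}$ exceeds half the corresponding diagonal entry of $A$, and hence exceeds $\alpha^{2}$. The diagonal entries of $M_{\rm s}^{-1}$ are their reciprocals.

(ii) Let $\mathbf{b}=B^{T}\mathbf{e}_{i}$, so that $\|H\mathbf{b}\|_{2}^{2}\leq\mathbf{b}^{T}A\mathbf{b}\leq2b_{i}$. By (G1), the ball of radius $2\rho+2$ about $i$ in $G$ is a tree, which we root at $i$. Put $\Lambda=2d/\alpha$, and choose a variable vertex $v$ of depth at most $2\rho$ that maximizes $|b_{v}|\Lambda^{\dist(i,v)/2}$. By (G3), $v$ has an active child $w$. Each child $u$ of $w$ satisfies $|b_{u}|\leq|b_{v}|/\Lambda$. Therefore
\begin{displaymath}
|(H\mathbf{b})_{w}|\geq\tfrac{\alpha}{2}|b_{v}|\geq\tfrac{\alpha}{2}\Lambda^{-\rho}|b_{i}|,
\end{displaymath}
and $b_{i}\leq8\alpha^{-2}\Lambda^{2\rho}$. Now sum over $i$.
\end{proof}

\subsection{The lower bound for local prolongation}

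The main task is to show that a local coarse space cannot approximate $\mathcal{N}(H)$ to accuracy better than $e^{-C(\rho+1)}$. We first prove this on the infinite tree covering $G$, by showing that any local approximation can be traded for one of smaller radius at a bounded cost. We then return to $G$ by a comparison that is uniform in the entries of $P$.

The trace and the logarithmic determinant used below are standard in the theory of $L^{2}$-invariants~\cite{Luck2002}. Cutting the tree at an edge is in the spirit of Linnell's argument for free groups~\cite{Linnell1993}, and Lemma~\ref{lem:transfer} is a one-sided relative of L\"uck's approximation theorem~\cite[Chapter~13]{Luck2002}. Neither of these two results is used.

\subsubsection{Operators on the covering tree}

Let $\pi\colon\mathbb{T}\to G$ be the universal cover, so that $\mathbb{T}$ is the infinite $d$-regular tree. The deck group $\Gamma$ acts freely and transitively on each fiber.

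We consider finite index sets $\mathcal{I}$ whose elements are \textit{located} at vertices of $G$, possibly several at one vertex. The set $\mathcal{V}$ of variable vertices and the set of active vertices are located at themselves. The lifted set $\wh{\mathcal{I}}$ contains one copy $\hat{\imath}$ of $i$ at every vertex of $\mathbb{T}$ above the location of $i$. The distance between two indices is the distance between their locations.

A matrix or operator has \textit{reach} $r$ if its entries vanish between indices at distance greater than $r$. Let $X$ be a matrix of reach $r$, where $2r$ is less than the girth. Its \textit{lift} $\wh{X}$ is the bounded operator between $\ell^{2}$ spaces whose $(\hat{\imath},\hat{\jmath})$ entry is $X_{ij}$ if $\dist(\hat{\imath},\hat{\jmath})\leq r$, and zero otherwise. Lifting respects sums and transposes. It respects products as long as the sum of the reaches is less than half the girth. If $\pi_{*}$ sums a finitely supported vector over the fibers, then $\pi_{*}\wh{X}=X\pi_{*}$.

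An \textit{operator} will mean a bounded linear map between such $\ell^{2}$ spaces that commutes with $\Gamma$. For an operator $X$ on $\ell^{2}(\wh{\mathcal{I}})$, put
\begin{displaymath}
\tau(X):=\sum_{i\in\mathcal{I}}\langle X\mathbf{e}_{\hat{\imath}},\mathbf{e}_{\hat{\imath}}\rangle,
\end{displaymath}
where $\hat{\imath}$ is any one lift of $i$. We need three facts.
\begin{itemize}
\item[(T1)] $\tau$ is linear, $\tau(X)\geq0$ for $X\succeq0$, and $\tau(XY)=\tau(YX)$.
\item[(T2)] For an operator $X\colon\ell^{2}(\wh{\mathcal{I}})\to\ell^{2}(\wh{\mathcal{J}})$, the orthogonal projector onto $\mathcal{N}(X)$ has trace at least $|\mathcal{I}|-|\mathcal{J}|$, with equality if $X$ is onto.
\item[(T3)] If $T_{0},T_{1}\succeq I$, then $\tau(\log T_{1})\leq\tau(\log T_{0})+\tau\big(T_{0}^{-1}(T_{1}-T_{0})\big)$.
\end{itemize}
Facts (T1) and (T2) are basic properties of the von Neumann trace and dimension~\cite[Chapter~1]{Luck2002}. For (T3), put $\Delta=T_{1}-T_{0}$ and $T_{t}=T_{0}+t\Delta$. By (T1), the function $t\mapsto\tau(\log T_{t})$ has derivative $\tau(T_{t}^{-1}\Delta)$ and second derivative $-\tau\big((T_{t}^{-1/2}\Delta T_{t}^{-1/2})^{2}\big)\leq0$.

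As in the proof of Theorem~\ref{thm:good}, the spectrum of $\wh{H}\wh{H}^{*}$ lies in $[\frac34,\frac54]$. Thus $\wh{H}$ is onto, and the orthogonal projector $\Psi_{\infty}$ onto $\mathcal{N}(\wh{H})$ has $\tau(\Psi_{\infty})=k$.

For a $\rho$-local $P$, we locate each column index at the center of a ball containing its support. Then $P$ has reach $2\rho$. We write $\mathcal{J}$ for the set of column indices.

\subsubsection{Reduction of the radius}

The following lemma is the heart of the proof.

\begin{lemma}\label{lem:tree}
Let $P$ be $\rho$-local with $n_{\rm c}\leq(1-\delta)n$, and let the girth exceed $4\rho$. For every operator $R\colon\ell^{2}(\wh{\mathcal{V}})\to\ell^{2}(\wh{\mathcal{J}})$,
\begin{equation}\label{tree}
\tau\big((\Psi_{\infty}-\wh{P}R)^{*}(\Psi_{\infty}-\wh{P}R)\big)\geq e^{-C_{2}(\rho+1)}n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi>0$ be a parameter. An \textit{$r$-pair} consists of a set $\mathcal{K}\subseteq\mathcal{V}$ with $|\mathcal{V}\setminus\mathcal{K}|\leq\delta n/32$ and an operator $Z\colon\ell^{2}(\wh{\mathcal{J}})\to\ell^{2}(\wh{\mathcal{V}})$ of reach $r$. Its error and potential are
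\begin{displaymath}
E=1_{\mathcal{K}}(\Psi_{\infty}-ZR),\qquad\Phi(\mathcal{K},Z)=\tau\big(\log(I+\chi E^{*}E)\big),
\end{displaymath}
where $1_{\mathcal{K}}$ is the coordinate projector onto $\wh{\mathcal{K}}$. We claim that for every $r$-pair with $r\geq0$ there is an $(r-2)$-pair $(\mathcal{K}',Z')$ such that
\begin{equation}\label{step}
\Phi(\mathcal{K}',Z')\leq\Phi(\mathcal{K},Z)+C_{1}n,\qquad C_{1}=\frac{16}{\alpha^{2}\delta}.
\end{equation}

(i) \textit{Choice of $\mathcal{K}'$.} Partition $\mathcal{V}$ into at most $9/\delta$ groups of size at most $\delta n/4$. For a group $\mathcal{G}$, let $\mathcal{Y}$ be the space of $\ell^{2}$ vectors $\mathbf{y}$ on the lifted active vertices for which $\mathbf{p}=\wh{H}^{*}\mathbf{y}$ satisfies
\begin{equation}\label{Y}
\mathbf{p}=0\ \text{ above }\mathcal{G}\cup(\mathcal{V}\setminus\mathcal{K})\qquad\text{and}\qquad Z^{*}\mathbf{p}=0.
\end{equation}
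By (T2), the orthogonal projector onto $\mathcal{Y}$ has trace at least
\begin{displaymath}
m-\frac{\delta n}{4}-\frac{\delta n}{32}-n_{\rm c}\geq\frac{\delta n}{4}.
\end{displaymath}
Its diagonal entries are at most $1$. Hence there is a set $\mathcal{W}_{\mathcal{G}}$ of at least $\delta n/8$ active vertices above which the diagonal entries are at least $\delta/8$.

Let $\mathcal{K}'$ consist of the vertices $v$ that have a neighbor in $\mathcal{W}_{\mathcal{G}}$, where $\mathcal{G}$ is the group of $v$. By (G2), each group loses fewer than $\xi n$ vertices. Thus $|\mathcal{V}\setminus\mathcal{K}'|\leq9\xi n/\delta\leq\delta n/32$.

(ii) \textit{Choice of $Z'$.} Let $v\in\mathcal{K}'\cap\mathcal{G}$. Fix a lift $\hat{v}$ and a neighbor $\hat{w}$ of $\hat{v}$ lying above some $w\in\mathcal{W}_{\mathcal{G}}$. Normalizing the projection of $\mathbf{e}_{\hat{w}}$ onto $\mathcal{Y}$ gives a unit vector $\mathbf{y}\in\mathcal{Y}$ with $y_{\hat{w}}^{2}\geq\delta/8$.

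Delete the edge $\hat{v}\hat{w}$, and let $\mathbb{T}^{+}$ be the component containing $\hat{w}$. Let $\mathbf{y}^{+}$ and $\mathbf{p}^{+}$ be the restrictions of $\mathbf{y}$ and $\mathbf{p}=\wh{H}^{*}\mathbf{y}$ to $\mathbb{T}^{+}$, extended by zero. Only one edge leaves $\mathbb{T}^{+}$, so
\begin{displaymath}
\wh{H}^{*}\mathbf{y}^{+}=\mathbf{p}^{+}+h\,\mathbf{e}_{\hat{v}},\qquad h=H_{wv}y_{\hat{w}},\qquad h^{2}\geq\alpha^{2}\delta/8.
\end{displaymath}
Put $\mathbf{t}_{v}=-h^{-1}\mathbf{p}^{+}$. From $\Psi_{\infty}\wh{H}^{*}=0$,~\eqref{Y}, and $\|\wh{H}\|_{2}^{2}\leq2$, we obtain
\begin{equation}\label{tv}
\Psi_{\infty}\mathbf{e}_{\hat{v}}=\Psi_{\infty}\mathbf{t}_{v},\qquad1_{\mathcal{K}}\mathbf{t}_{v}=\mathbf{t}_{v},\qquad\|\mathbf{t}_{v}\|_{2}^{2}\leq C_{1}.
\end{equation}

The vector $Z^{*}\mathbf{t}_{v}$ is supported within distance $r-2$ of $\hat{v}$. Indeed, \eqref{Y} gives $Z^{*}\mathbf{p}^{+}=-Z^{*}(\mathbf{p}-\mathbf{p}^{+})$. If this vector is nonzero at $\hat{\jmath}$, then the support of $\mathbf{p}$ contains a vertex in $\mathbb{T}^{+}$ and a vertex outside $\mathbb{T}^{+}$, both within distance $r$ of $\hat{\jmath}$. The path from $\hat{\jmath}$ to one of these two vertices passes through $\hat{v}$. That vertex is a variable vertex, and it differs from $\hat{v}$ because $p_{\hat{v}}=0$. Hence $\dist(\hat{\jmath},\hat{v})\leq r-2$.

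Define $(Z')^{*}\mathbf{e}_{\hat{v}}=Z^{*}\mathbf{t}_{v}$ for $v\in\mathcal{K}'$, extend by the action of $\Gamma$, and set the remaining rows of $Z'$ to zero. Then $(\mathcal{K}',Z')$ is an $(r-2)$-pair.

(iii) \textit{Proof of~\eqref{step}.} Let $E'$ be the new error. By~\eqref{tv}, for $v\in\mathcal{K}'$,
\begin{displaymath}
(E')^{*}\mathbf{e}_{\hat{v}}=\Psi_{\infty}\mathbf{t}_{v}-R^{*}Z^{*}\mathbf{t}_{v}=E^{*}\mathbf{t}_{v}.
\end{displaymath}
Put $T_{0}=I+\chi E^{*}E$, so that $\chi ET_{0}^{-1}E^{*}\preceq I$. By (T3) and (T1),
\begin{align*}
\Phi(\mathcal{K}',Z')-\Phi(\mathcal{K},Z)&\leq\chi\,\tau\big(E'T_{0}^{-1}(E')^{*}\big)\\
&=\sum_{v\in\mathcal{K}'}\big\langle\chi ET_{0}^{-1}E^{*}\mathbf{t}_{v},\mathbf{t}_{v}\big\rangle\leq C_{1}n.
\end{align*}

(iv) \textit{Iteration.} Let $\zeta$ be the left-hand side of~\eqref{tree}. The $2\rho$-pair $(\mathcal{V},\wh{P})$ has potential at most $\chi\zeta$. After $\rho+1$ applications of~\eqref{step}, we arrive at a pair of negative reach, for which $Z=0$ and $E=1_{\mathcal{K}}\Psi_{\infty}$. Then $E^{*}E$ is the identity on the space of vectors in $\mathcal{N}(\wh{H})$ that vanish above $\mathcal{V}\setminus\mathcal{K}$. By (T2), the projector onto this space has trace at least $k-\delta n/32\geq\delta n/32$. Therefore
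\begin{displaymath}
\frac{\delta n}{32}\log(1+\chi)\leq\chi\zeta+C_{1}(\rho+1)n.
\end{displaymath}
Taking $\chi=e^{C_{2}(\rho+1)}$ with $C_{2}=32(C_{1}+1)/\delta$ gives $\chi\zeta\geq n$.
\end{proof}

\subsubsection{Return to the finite graph}

Since $P$ may be arbitrarily ill conditioned, we cannot approximate the projector onto $\mathcal{R}(P)$ by a polynomial in $PP^{T}$ of bounded degree. The next lemma avoids such approximations by measuring local coarse vectors in norms supplied by the tree.

\begin{lemma}\label{lem:transfer}
Let $P\in\mathbb{R}^{n\times n_{\rm c}}$ and $J\in\mathbb{R}^{n\times n}$ have reach $r$, with $\|J\|_{2}\leq1$ and $\|\wh{J}\|_{2}\leq1$. For $t>0$, put
\begin{displaymath}
\Pi_{t}=P(P^{T}P+t^{2}I)^{-1}P^{T},\qquad\Pi_{t,\infty}=\wh{P}(\wh{P}^{*}\wh{P}+t^{2}I)^{-1}\wh{P}^{*}.
\end{displaymath}
If $L\geq1$ is an integer and the girth exceeds $2(2r+L)$, then
\begin{displaymath}
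\tr(J^{T}\Pi_{t}J)\leq\tau(\wh{J}^{*}\Pi_{t,\infty}\wh{J})+8d^{2r+1}n_{\rm c}L^{-1/2}.
\end{displaymath}
\end{lemma}

\begin{proof}
Append the rows of $tI$ to $P$, locating the $j$th new row where column $j$ is located, and append zero rows to $J$. We keep the names $P$ and $J$. Now $P^{T}P$ and $\wh{P}^{*}\wh{P}$ are invertible. Let $\Pi$ and $\Pi_{\infty}$ be the orthogonal projectors onto the ranges of the enlarged $P$ and $\wh{P}$. The two traces in the statement are $\|\Pi J\|_{F}^{2}$ and $b^{2}:=\tau(\wh{J}^{*}\Pi_{\infty}\wh{J})$.

(i) \textit{Local spaces.} For a vertex $u$ of $G$, let $\mathcal{X}_{u}\subseteq\mathbb{R}^{n_{\rm c}}$ consist of the vectors supported within distance $2r$ of $u$. Fix a lift $\hat{u}$. Each $\mathbf{z}\in\mathcal{X}_{u}$ has a unique copy $\hat{\mathbf{z}}$ supported within distance $2r$ of $\hat{u}$. Give $\mathcal{X}_{u}$ the Hilbert norm
\begin{displaymath}
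|\mathbf{z}|^{2}=\big\langle(\wh{P}^{*}\wh{P})^{-1}\hat{\mathbf{z}},\hat{\mathbf{z}}\big\rangle=\min\big\{\|\mathbf{f}\|_{2}^{2}:\wh{P}^{*}\mathbf{f}=\hat{\mathbf{z}}\big\},
\end{displaymath}
which does not depend on the choice of $\hat{u}$. Let $\mathcal{X}$ be the external orthogonal direct sum of the spaces $\mathcal{X}_{u}$. Its dimension $m_{0}$ is at most $d^{2r+1}n_{\rm c}$. Let $\Sigma\colon\mathcal{X}\to\mathbb{R}^{n_{\rm c}}$ be the map that adds the components.

(ii) \textit{An approximate local solver.} For $\mathbf{z}\in\mathcal{X}_{u}$, let $\mathbf{f}=\wh{P}(\wh{P}^{*}\wh{P})^{-1}\hat{\mathbf{z}}$, so that $\|\mathbf{f}\|_{2}=|\mathbf{z}|$. Root $\mathbb{T}$ at $\hat{u}$. Write $\mathbf{f}_{<h}$ for the restriction of $\mathbf{f}$ to depths less than $h$, and $\mathbf{f}_{x}$ for its restriction to the subtree formed by a vertex $x$ and its descendants.

If $x$ has depth greater than $2r$, then $\wh{P}^{*}\mathbf{f}_{x}$ is supported within distance $r$ of $x$. To see this, let $\dist(\hat{\jmath},x)>r$. The ball of radius $r$ about $\hat{\jmath}$ lies entirely outside or entirely inside the subtree. In the first case the $\hat{\jmath}$ entry of $\wh{P}^{*}\mathbf{f}_{x}$ is zero. In the second case it equals the $\hat{\jmath}$ entry of $\hat{\mathbf{z}}$, which is also zero. Consequently,
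\begin{displaymath}
\mathbf{z}_{x}:=\pi_{*}\wh{P}^{*}\mathbf{f}_{x}\in\mathcal{X}_{\pi(x)}\quad\text{and}\quad|\mathbf{z}_{x}|\leq\|\mathbf{f}_{x}\|_{2}.
\end{displaymath}
For every $h>2r$, applying $\pi_{*}$ to $\hat{\mathbf{z}}=\wh{P}^{*}\mathbf{f}$ gives
\begin{displaymath}
\mathbf{z}=P^{T}\pi_{*}\mathbf{f}_{<h}+\sum_{\dist(\hat{u},x)=h}\mathbf{z}_{x}.
\end{displaymath}
We average over $h=2r+1,\ldots,2r+L$ and define
\begin{displaymath}
F\mathbf{z}=\frac{1}{L}\sum_{h}\pi_{*}\mathbf{f}_{<h},\qquad N\mathbf{z}=\frac{1}{L}\bigoplus_{2r<\dist(\hat{u},x)\leq2r+L}\mathbf{z}_{x}\in\mathcal{X}.
\end{displaymath}
The map $\pi$ is injective on the ball of radius $2r+L$ about $\hat{u}$. Hence $\|F\mathbf{z}\|_{2}\leq|\mathbf{z}|$, and the vectors $\mathbf{z}_{x}$ lie in distinct summands of $\mathcal{X}$. The subtrees at any one depth are disjoint, so $|N\mathbf{z}|^{2}\leq|\mathbf{z}|^{2}/L$. Extending $F$ and $N$ linearly from the summands to $\mathcal{X}$, we get
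\begin{equation}\label{FN}
\Sigma=P^{T}F+\Sigma N,\qquad\|F\|_{F}^{2}\leq m_{0},\qquad\|N\|_{F}^{2}\leq m_{0}/L.
\end{equation}

(iii) \textit{Comparison.} Define $Y\colon\mathbb{R}^{n}\to\mathcal{X}$ by $Y\mathbf{e}_{i}=P^{T}J\mathbf{e}_{i}\in\mathcal{X}_{i}$. The vectors $Y\mathbf{e}_{i}$ lie in distinct summands, and $|Y\mathbf{e}_{i}|=\|\Pi_{\infty}\wh{J}\mathbf{e}_{\hat{\imath}}\|_{2}\leq1$. Thus $\|Y\|_{2}\leq1$ and $\|FY\|_{F}\leq b$.

Put $\Theta=P(P^{T}P)^{-1}\Sigma$. Then $\Theta Y=\Pi J$, and~\eqref{FN} gives $\Theta(I-N)=\Pi F$. Split the singular value decomposition of $N$ as $N=N_{0}+N_{1}$, where $N_{1}$ contains the singular values greater than $\frac12$. Then $\rank N_{1}\leq4m_{0}/L$ and $\Theta=(\Pi F+\Theta N_{1})(I-N_{0})^{-1}$, whence
\begin{equation}\label{three}
\Pi J=\Pi FY+\Pi FN_{0}(I-N_{0})^{-1}Y+\Theta N_{1}(I-N_{0})^{-1}Y.
\end{equation}
The second term has nuclear norm at most $2\|F\|_{F}\|N\|_{F}\leq2m_{0}L^{-1/2}$.

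Let $Q$ be the orthogonal projector whose null space is the range of the third term, and put $a=\|Q\Pi J\|_{F}$. Take the Frobenius inner product of~\eqref{three} with $Q\Pi J$, which has operator norm at most $1$. This gives $a^{2}\leq ab+2m_{0}L^{-1/2}$, and so $a^{2}\leq b^{2}+4m_{0}L^{-1/2}$. Finally,
\begin{displaymath}
\|\Pi J\|_{F}^{2}\leq a^{2}+\rank(I-Q)\leq b^{2}+8m_{0}L^{-1/2}.\qedhere
\end{displaymath}
\end{proof}

Combining the last two lemmas gives the approximation bound on $G$.

\begin{lemma}\label{lem:approx}
Let $P$ be $\rho$-local with $n_{\rm c}\leq(1-\delta)n$, and let $\Pi$ be the orthogonal projector onto $\mathcal{R}(P)$. If $e^{C(\rho+1)}\leq\log n$, then
\begin{displaymath}
\tr\big((I-\Pi)\Psi\big)\geq\tfrac12e^{-C_{2}(\rho+1)}n.
\end{displaymath}
\end{lemma}

\begin{proof}
Put $\eta=e^{-C_{2}(\rho+1)}$. Let $\ell$ be the least integer with $\ell\geq\rho$ and $4^{-\ell}\leq\eta/4$, and set
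\begin{displaymath}
r=2\ell,\qquad L=\big\lceil(32d^{2r+1}/\eta)^{2}\big\rceil.
\end{displaymath}
Then $2(2r+L)\leq e^{C_{3}(\rho+1)}$, which by (G1) is less than the girth if $C$ is large.

The matrix $J=(I-H^{T}H)^{\ell}$ has reach $r$, and $\wh{J}=(I-\wh{H}^{*}\wh{H})^{\ell}$. Both are contractions, and
\begin{displaymath}
J^{2}\succeq\Psi,\qquad\Psi_{\infty}+4^{-\ell}I\succeq\wh{J}^{2}.
\end{displaymath}
Lemma~\ref{lem:transfer} therefore gives
\begin{displaymath}
\tr(\Pi_{t}\Psi)\leq\tau(\Pi_{t,\infty}\Psi_{\infty})+\eta n/2.
\end{displaymath}
The operator $\Pi_{t,\infty}\Psi_{\infty}$ has the form $\wh{P}R$, and $I\succeq\Pi_{t,\infty}\succeq0$. By Lemma~\ref{lem:tree},
\begin{displaymath}
k-\tau(\Pi_{t,\infty}\Psi_{\infty})\geq\tau\big(\Psi_{\infty}(I-\Pi_{t,\infty})^{2}\Psi_{\infty}\big)\geq\eta n.
\end{displaymath}
Hence $k-\tr(\Pi_{t}\Psi)\geq\eta n/2$. Since $\Pi_{t}\to\Pi$ as $t\to0$, the lemma follows.
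\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:local}
Let $A$ be given by~\eqref{A}, and let $P$ be any $\rho$-local prolongation with $n_{\rm c}\leq(1-\delta)n$. Then
\begin{equation}\label{main}
\ETL\geq1-\frac{\beta\,e^{C(\rho+1)}}{\min\{\kappa(A),\log n\}},
\end{equation}
where $\beta$ is defined by~\eqref{beta}. The factor $\beta$ can be omitted if $B$ is $\rho$-local, or if $S$ consists of columns of $I$ and $M_{\rm s}$ is triangular.
\end{theorem}

\begin{proof}
We may assume that $e^{C(\rho+1)}\leq\log n$, since otherwise the right-hand side is negative. Apply~\eqref{dual} to each vector of an orthonormal basis of $\mathcal{N}(P^{T})$ and sum. With~\eqref{Psi}, this gives
\begin{equation}\label{sum}
(1-\ETL)\,\sigma^{-1}\tr\big((I-\Pi)\Psi\big)\leq\tr\big((I-\Pi)\widetilde{B}\big)\leq2\beta n.
\end{equation}
By Lemma~\ref{lem:approx} and $\sigma\leq2/\kappa(A)$, we obtain
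\begin{displaymath}
1-\ETL\leq8\beta e^{C_{2}(\rho+1)}/\kappa(A).
\end{displaymath}
This proves~\eqref{main}. The last assertion follows from Lemma~\ref{lem:smoother} after enlarging $C$.
\end{proof}

\begin{remark}
The theorem restricts only the number of columns of $P$ and their supports. It therefore applies equally to classical interpolation, plain and smoothed aggregation with any number of candidate vectors, energy minimization, and local spectral coarse spaces. Together with Theorem~\ref{thm:good}, it shows that neither fast compatible relaxation nor a large value of $\mu_{n_{\rm c}+1}$ guarantees a uniformly convergent method of bounded radius.
\end{remark}

\subsection{The lower bound for sparse prolongation of classical form}

For prolongations of classical form we can replace locality by sparsity and allow $\kappa(A)$ to be as large as $n$. The first step of the proof uses the peeling procedure known from the study of stopping sets of sparse codes~\cite{RU2008}.

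\begin{theorem}\label{thm:sparse}
Let $A$ be given by~\eqref{A}. Let $P=\binom{W}{I}$ for an arbitrary splitting $(\mathcal{F},\mathcal{C})$ with $n_{\rm c}\leq(1-\delta)n$. If $P$ has at most $sn$ nonzero entries, where $s\geq1$, then
\begin{displaymath}
\ETL\geq1-\frac{\beta\,(2s\|P\|_{2})^{C}}{\min\{\kappa(A),n\}}.
\end{displaymath}
The factor $\beta$ can be omitted if $S$ consists of columns of $I$ and $M_{\rm s}$ is triangular.
\end{theorem}

\begin{proof}
Note that $\|P\|_{2}\geq1$. We may assume that $(2s\|P\|_{2})^{C}\leq n$.

(i) Start from $\mathcal{F}$. As long as some equation vertex has exactly one or two neighbors in the current set, delete those neighbors. Suppose that the number of deleted vertices reaches $\delta n/2$. When this first happens, at least $\delta n/4$ equation vertices have no neighbor in the current set, which still has at least $\delta n/2-2$ elements. This contradicts (G2). So the process ends with a set $\mathcal{F}'$ of size at least $\delta n/2$, in which every equation vertex has either no neighbor or at least three.

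The columns $\mathbf{r}_{i}$ $(i\in\mathcal{F})$ of $\binom{I}{-W^{T}}$ lie in $\mathcal{N}(P^{T})$. This matrix has norm $\|P\|_{2}$ and at most $2sn$ nonzero entries. Hence there are at least $\delta n/4$ indices $i\in\mathcal{F}'$ for which $\mathbf{r}_{i}$ has at most $8s/\delta$ nonzero entries. Call these indices \textit{good}.

(ii) Let $t$ be the least integer with $2^{t}>8s/\delta$, and put
\begin{displaymath}
\theta=\frac{\alpha}{2d},\qquad\eta=\tfrac12\alpha\theta^{t+2}.
\end{displaymath}
We claim that $\|\Psi\mathbf{r}_{i}\|_{2}\geq\eta$ for every good $i$. Suppose not, and write $\mathbf{r}_{i}=H^{T}\mathbf{y}+\Psi\mathbf{r}_{i}$. Then $\|\mathbf{y}\|_{2}\leq2\|P\|_{2}$, and every entry of $H^{T}\mathbf{y}-\mathbf{r}_{i}$ has modulus less than $\eta$.

Let $t'$ be the least integer with $2^{t'}\theta^{t+2}>2\|P\|_{2}$. The radius $2(t+t')+3$ is at most $C_{4}\log(2s\|P\|_{2})$. By (G1), if $C$ is large, the ball of this radius about $i$ is a tree. We root it at $i$ and work inside it.

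Let $w$ be active with $|y_{w}|\geq\theta^{t+2}$, and let $v$ be a child of $w$ at which $\mathbf{r}_{i}$ vanishes. Since $|(H^{T}\mathbf{y})_{v}|<\eta\leq\frac12H_{wv}|y_{w}|$, the vertex $v$ has an active child $\bar{w}$ with $H_{\bar{w}v}|y_{\bar{w}}|\geq H_{wv}|y_{w}|/(2d)$. Thus
\begin{equation}\label{rule}
|y_{\bar{w}}|\geq\theta|y_{w}|\ \text{ always},\qquad|y_{\bar{w}}|\geq2|y_{w}|\ \text{ if }H_{wv}=1.
\end{equation}
The second inequality holds because then $H_{\bar{w}v}=\alpha$, and $2d\alpha\leq\frac12$.

Since $(H^{T}\mathbf{y})_{i}\geq\frac12$, some active neighbor $w$ of $i$ has $|y_{w}|\geq\theta$. An equation vertex whose parent lies in $\mathcal{F}'$ has at least two children in $\mathcal{F}'$, and $\mathbf{r}_{i}$ vanishes on $\mathcal{F}\setminus\{i\}$. Applying~\eqref{rule} through two such children for $t$ generations, we find $2^{t}$ active vertices at depth $2t+1$ at which $\mathbf{y}$ has modulus at least $\theta^{t+1}$. As $i$ is good, one of them has no descendant in the support of $\mathbf{r}_{i}$.

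By (G3), this vertex has a child $v\in\mathcal{C}_{0}$. Applying~\eqref{rule} through $v$ gives an active vertex $\bar{w}$ with $|y_{\bar{w}}|\geq\theta^{t+2}$. Column $v$ of $H$ contains no entry $1$, so the entry $1$ in row $\bar{w}$ belongs to a child of $\bar{w}$. The second inequality in~\eqref{rule} applies through that child. It leads to an active vertex that is again entered along an edge of weight $\alpha$, so the step can be repeated. After $t'$ such steps we find an entry of $\mathbf{y}$ of modulus greater than $2\|P\|_{2}$. This contradiction proves the claim.

(iii) Apply~\eqref{dual} to $\mathbf{r}_{i}$ for all good $i$, and sum. By~\eqref{Psi},
\begin{displaymath}
(1-\ETL)\,\frac{\delta n\eta^{2}}{4\sigma}\leq\sum_{i\in\mathcal{F}}\mathbf{r}_{i}^{T}\widetilde{B}\mathbf{r}_{i}\leq2\beta n\|P\|_{2}^{2}.
\end{displaymath}
Since $\eta^{-1}\leq(2s)^{C_{5}}$ and $\sigma\leq2/\kappa(A)$, the estimate follows. The last assertion follows from Lemma~\ref{lem:smoother}(i).
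\end{proof}

\subsection{The first application}\label{subsec:app1}

We first consider the assumptions~\eqref{AMGr} of the reduction-based method. For the splitting $(\mathcal{F}_{0},\mathcal{C}_{0})$, the first assumption alone holds with $D_{\rm ff}=(1-\delta)I$ and $\varepsilon\leq4\delta$. Both assumptions hold with $D_{\rm ff}=A_{\rm ff}$. However, they cannot both hold with bounded $\varepsilon$ if $D_{\rm ff}^{-1}$ is to be uniformly local or uniformly sparse.

\begin{corollary}
Let the matrix~\eqref{A} be partitioned as in~\eqref{block} with $n_{\rm c}\leq(1-\delta)n$. Let $D_{\rm ff}$ satisfy~\eqref{AMGr}, and let $S=\binom{I}{0}$.
\begin{itemize}
\item[(i)] If $SD_{\rm ff}^{-1}S^{T}$ is $\rho$-local, then $1+\varepsilon\geq e^{-C(\rho+1)}\min\{\kappa(A),\log n\}$.
\item[(ii)] If the splitting is $(\mathcal{F}_{0},\mathcal{C}_{0})$ and $D_{\rm ff}^{-1}$ has at most $sn$ nonzero entries, where $s\geq1$, then $\big(2s(1+\varepsilon)\big)^{C}\geq\min\{\kappa(A),n\}$.
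\end{itemize}
\end{corollary}

\begin{proof}
The method of Theorem~\ref{thm:AMGr} satisfies $1-\ETL\geq1/(1+\varepsilon)$. In case (i), its matrices $B$ and $P$ are $(\rho+1)$-local, and Theorem~\ref{thm:local} applies.

In case (ii), we have $2I\succeq A_{\rm ff}^{-1}\succeq(1+\varepsilon)^{-1}D_{\rm ff}^{-1}$. Hence $\beta\leq2$ and $\|P\|_{2}\leq5(1+\varepsilon)$. Since $P$ has at most $(d^{2}s+1)n$ nonzero entries, Theorem~\ref{thm:sparse} applies.
\end{proof}

\subsection{The second application}

We next consider additive preconditioners. In the following statement, $B$ may be any one-level additive Schwarz operator with subdomains of diameter at most $\rho$, and the coarse solver $B_{\rm c}$ need not be exact.

\begin{corollary}
Let $A$ be given by~\eqref{A}. Let $B\succeq0$ and $P$ be $\rho$-local, with $n_{\rm c}\leq(1-\delta)n$, and let $B_{\rm c}\succeq0$. If $B_{\rm add}=B+PB_{\rm c}P^{T}$ is positive definite, then
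\begin{displaymath}
\frac{\lambda_{n}(B_{\rm add}A)}{\lambda_{1}(B_{\rm add}A)}\geq e^{-C(\rho+1)}\min\{\kappa(A),\log n\}.
\end{displaymath}
\end{corollary}

\begin{proof}
We may assume that $e^{C(\rho+1)}\leq\log n$ and, after scaling $B_{\rm add}$, that $\lambda_{n}(B_{\rm add}A)=1$. Then $A^{-1}\succeq B\succeq0$, so $B\succeq BAB$ and Lemma~\ref{lem:smoother}(ii) bounds $\tr B$. For $\mathbf{y}\in\mathcal{N}(P^{T})$,
\begin{displaymath}
\lambda_{1}(B_{\rm add}A)\,\mathbf{y}^{T}A^{-1}\mathbf{y}\leq\mathbf{y}^{T}B_{\rm add}\mathbf{y}=\mathbf{y}^{T}B\mathbf{y}.
\end{displaymath}
Sum over an orthonormal basis as in~\eqref{sum}, and apply Lemma~\ref{lem:approx}.
\end{proof}

\begin{remark}
The matrix~\eqref{A} is the Gram matrix of the sparse matrix $\binom{H}{\sqrt{\sigma}I}$, so it belongs to the class treated in~\cite{Krzysik2026}. Fix a subdomain diameter and a target convergence bound. Once $\kappa(A)$ and $n$ are large, our results force any local spectral construction that meets the target to keep more than $(1-\delta)n$ vectors. The optimal coarse space needs at most $\delta n/4$.
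\end{remark}

\subsection{Further discussions}\label{subsec:further}

\subsubsection{Sharpness}

The next theorem holds for every SPD matrix. It combines polynomial smoothing of the prolongation, as in~\cite{VMB1996}, with a known column selection result. Let $V\in\mathbb{R}^{n\times k}$ have orthonormal columns, and let $k<k'\leq n$. Then there is a set $\mathcal{C}$ of at most $k'$ rows such that
\begin{equation}\label{BDM}
\|(V\mathbf{x})_{\mathcal{C}}\|_{2}\geq\frac{\sqrt{k'}-\sqrt{k}}{\sqrt{k'}+\sqrt{n}}\,\|\mathbf{x}\|_{2}\geq\frac{k'-k}{4n}\,\|\mathbf{x}\|_{2}\qquad\forall\,\mathbf{x}\in\mathbb{R}^{k}.
\end{equation}
This is the dual set spectral sparsification lemma of~\cite[Section~3]{BDM2014}, applied to the rows of $V$ and the rows of $I$.

\begin{theorem}\label{thm:upper}
Let $A$ be any SPD matrix with $\|A\|_{2}=1$, and take $S=M_{\rm s}=I$. Let $1\leq k<k'<n$, $\lambda=\lambda_{k+1}(A)$, and
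\begin{displaymath}
\rho=\bigg\lceil\frac{1}{\sqrt{\lambda}}\log_{2}\frac{8n\sqrt{\kappa(A)}}{k'-k}\bigg\rceil.
\end{displaymath}
Then there is a $\rho$-local $P$ with $n_{\rm c}\leq k'$ and $\ETL\leq1-\lambda/3\leq1-\mu_{k+1}/6$.
\end{theorem}

\begin{proof}
Let the columns of $V$ be the first $k$ eigenvectors of $A$, and choose $\mathcal{C}$ as in~\eqref{BDM}. Put $q(x)=T_{\rho}(1+2\lambda-2x)$, where $T_{\rho}$ is the Chebyshev polynomial of degree $\rho$. Then $|q|\leq1$ on $[\lambda,1]$, while on $[0,\lambda/2]$,
\begin{displaymath}
q\geq\tfrac12\big(1+\sqrt{\lambda}\big)^{\rho}\geq\tfrac12\,2^{\rho\sqrt{\lambda}}\geq\frac{4n\sqrt{\kappa(A)}}{k'-k}.
\end{displaymath}
Let $P$ be a maximal independent subset of the columns of $q(A)$ indexed by $\mathcal{C}$. It is $\rho$-local.

Let $\mathbf{y}\in\mathcal{N}(P^{T})$, and write $q(A)\mathbf{y}=\mathbf{z}_{1}+\mathbf{z}_{2}$ with $\mathbf{z}_{1}\in\mathcal{R}(V)$ and $\mathbf{z}_{2}\perp\mathcal{R}(V)$. This vector vanishes on $\mathcal{C}$, and $\|\mathbf{z}_{2}\|_{2}\leq\|\mathbf{y}\|_{2}$. By~\eqref{BDM}, $\|\mathbf{z}_{1}\|_{2}\leq4n\|\mathbf{y}\|_{2}/(k'-k)$. Hence the component $\mathbf{y}_{0}$ of $\mathbf{y}$ belonging to eigenvalues at most $\lambda/2$ satisfies $\kappa(A)\|\mathbf{y}_{0}\|_{2}^{2}\leq\|\mathbf{y}\|_{2}^{2}$. It follows that
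\begin{displaymath}
\mathbf{y}^{T}A^{-1}\mathbf{y}\leq(1+2/\lambda)\|\mathbf{y}\|_{2}^{2}\leq(3/\lambda)\|\mathbf{y}\|_{2}^{2}.
\end{displaymath}
Since $\widetilde{B}=2I-A\succeq I$ and $\mu_{k+1}=\lambda(2-\lambda)$, Lemma~\ref{lem:dual} completes the proof.
\end{proof}

For the matrix~\eqref{A}, scaled to norm $1$, take $k=|\mathcal{C}_{0}|$ and $k'=2k$. Then $\lambda\geq\frac13$, so a radius $O(\log\kappa(A))$ gives $\ETL\leq\frac89$. In view of Theorem~\ref{thm:local}, the radius needed for uniform convergence is of exact order $\log\kappa(A)$ when $n\geq e^{\kappa(A)}$.

Theorem~\ref{thm:sparse} is sharp in the same sense. Use the splitting and the smoother of Theorem~\ref{thm:good}, and let
\begin{displaymath}
W=-\sum_{j<\nu}(I-A_{\rm ff})^{j}A_{\rm fc}.
\end{displaymath}
Some $\nu=O(\log\kappa(A))$ gives $\|W-W_{\star}\|_{2}\leq\sqrt{\sigma}$. Then $\|P\|_{2}$ is bounded, and $P$ has $\kappa(A)^{O(1)}$ nonzeros per row. Any $\mathbf{y}\in\mathcal{N}(P^{T})$ can be written as
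\begin{displaymath}
\mathbf{y}=\begin{pmatrix}\mathbf{x}\\-W^{T}\mathbf{x}\end{pmatrix}=A\begin{pmatrix}A_{\rm ff}^{-1}\mathbf{x}\\0\end{pmatrix}+\begin{pmatrix}0\\(W_{\star}-W)^{T}\mathbf{x}\end{pmatrix}.
\end{displaymath}
Thus $\mathbf{y}^{T}A^{-1}\mathbf{y}\leq(\sqrt{2}+1)^{2}\|\mathbf{x}\|_{2}^{2}$ and $\mathbf{y}^{T}\widetilde{B}\mathbf{y}\geq\frac12\|\mathbf{x}\|_{2}^{2}$, so~\eqref{dual} gives $\ETL\leq\frac{11}{12}$.

\subsubsection{On the scope of the lower bounds}

\begin{remark}\label{rmk:mesh}
Some expansion of the graph is necessary, as classical substructuring~\cite{CB1968} shows. In the setting of Theorem~\ref{thm:upper}, suppose that deleting $n_{0}<n-k$ vertices from the graph of $A$ leaves components of at most $\rho$ vertices. Let $P$ consist of the $A$-harmonic extensions of the coordinate vectors of the deleted vertices, together with the eigenvectors of the component blocks with eigenvalues below $\lambda$. Then $P$ is $\rho$-local, and $n_{\rm c}\leq k+n_{0}$ by interlacing.

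A vector $\mathbf{z}$ that is $A$-orthogonal to $\mathcal{R}(P)$ lies in the span of the remaining block eigenvectors. Hence $\mathbf{z}^{T}A\mathbf{z}\geq\lambda\|\mathbf{z}\|_{2}^{2}$, and so $\|A\mathbf{z}\|_{2}^{2}\geq\lambda\,\mathbf{z}^{T}A\mathbf{z}$. Taking $\mathbf{y}=A\mathbf{z}$ in~\eqref{dual} gives $\ETL\leq1-\lambda$. For a fixed stencil on a grid of fixed dimension, one can have $n_{0}\leq\delta n$ with $\rho$ independent of $n$ and $\kappa(A)$.
\end{remark}

\begin{remark}
Our bounds concern two-level methods, and not the intrinsic difficulty of the linear systems. Because of its two-cluster spectrum, the matrix~\eqref{A} needs only $O(\log\kappa(A))$ conjugate gradient steps for a fixed accuracy. The constant $C$ is large, and Theorem~\ref{thm:local} gives information only for $\rho=O(\log\log n)$. We do not know whether $\log n$ in~\eqref{main} can be replaced by $n$. Sparse prolongations that are neither local nor of classical form are not covered. A lower bound for them would bound the \textit{outer dimension} of $\mathcal{N}(H)$, a quantity tied to matrix rigidity~\cite{DGW2019}.
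\end{remark}

\section{Conclusions}\label{sec:con}

Two-level convergence identities determine the best coarse space of a given dimension. We have constructed sparse SPD matrices on expander graphs for which that space is small and converges rapidly, while local prolongations that achieve a fixed amount of coarsening need a radius of order $\log\kappa(A)$, provided that the smoother is standard and $n\geq e^{\kappa(A)}$. This order is also sufficient. A theory of uniformly local prolongation must therefore use more than sparsity, the spectrum, and compatible relaxation. Diagonal dominance and small separators are examples of such additional structure.

\end{document}
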